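# A Short Constructive Proof That Vacillatory Learners Can Be Made Prudent

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine $\mathbf{TxtFex}_b$-identifies a language if, on every listing of the language, its conjectures eventually stay within a set of at most $b$ correct grammars. Here $b$ is a positive integer or $*$, meaning "finitely many." The machine is *prudent* if it identifies every language that it ever conjectures. Jain and Sharma proved that, for each $b$, any machine can be replaced by a prudent one that identifies at least the same languages.

This paper gives a simpler proof of their theorem. The earlier proof detects unsuitable conjectures and enlarges them into languages known to be learnable. Here an unsuitable conjecture just stops growing, and the finite set left behind is learned by the same rule as the other languages. The argument is self-contained and covers every $b$. It is also constructive, a point that Jain and Sharma left open.

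## 1 Introduction

In formal learning theory, a language is a recursively enumerable set of natural numbers, and a grammar is a program accepting such a set. A learning machine reads a *text*, which is an endless listing of the members of a language, and conjectures a grammar after each item.

Gold's criterion of success [Gol67], called **TxtEx**-identification, asks that the conjectures settle on one correct grammar. *Vacillatory* identification, $\mathbf{TxtFex}_b$, lets the machine alternate forever among at most $b$ correct grammars [OW82, Cas99]. *Behaviorally correct* identification, **TxtBc**, asks only that almost all conjectures be correct [CL82, OW82].

These criteria allow a machine to conjecture languages that it could not learn. Such behavior is at odds with models of language acquisition in which a child selects from a stored list of grammars for learnable languages. Osherson, Stob, and Weinstein [OSW82] called a machine *prudent* if it never behaves in this way, and asked whether prudence costs any learning power.

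Fulk [Ful90] proved that it costs none for **TxtEx**. The **TxtBc** case was taken up by Kurtz and Royer [KR88], and Jain, Stephan, and Ye [JSY09] gave an effective construction of prudent **TxtBc** learners. The theorem for $\mathbf{TxtFex}_b$ is due to Jain and Sharma [JS95]. Theirs is the only earlier proof of it that we know, and it is the work closest to ours.

Following Fulk, Jain and Sharma distinguish two cases, according to whether the given machine identifies the set $N$ of all natural numbers. They modify the machine so that it learns a reserve of languages, containing either $N$ or all finite initial segments of $N$. Each conjecture is then monitored, and one found to be unsuitable is enlarged into a member of the reserve. Most of the proof goes into this repair, and the case distinction makes it nonconstructive.

We show that no repair is needed. Our conjectures are arranged in levels, with at most $b$ on each level. From its data the learner computes a level, and it outputs the conjecture that best fits the data *on or below* that level. An infinite language occurs on only one level, which preserves the bound $b$. Admitting the lower levels is enough to learn the finite sets left by unsuitable conjectures.

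Several ingredients are borrowed. Lemma 1 is the locking sequence argument of Blum and Blum [BB75], in the vacillatory form used in [Cas99, JS95]. The search for a least stabilizing sequence comes from [Ful90]. Testing a grammar against the least stabilizing pair of its own language, and choosing among finitely many grammars by their agreement with the data, are both taken from [JS95]. Everything we need about these devices is proved below.

Section 2 fixes the terminology, and Section 3 contains the proof.

## 2 Preliminaries

### 2.1 Notation

We write $N=\{0,1,2,\ldots\}$ and $N^+=N-\{0\}$. The symbol $b$ ranges over $N^+\cup\{*\}$, and "at most $*$" means "finitely many." The symmetric difference of $A$ and $B$ is $A\mathbin{\triangle}B$. We put $\min(\emptyset)=\infty$.

Let $W_j$ be the r.e. set accepted by program $j$ in a fixed acceptable programming system [Rog67]. We call $j$ a *grammar* for $W_j$. Let $W_{j,0}\subseteq W_{j,1}\subseteq\cdots$ be the usual finite approximations to $W_j$. Their union is $W_j$, and a complete list of $W_{j,t}$ can be computed from $j$ and $t$.

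Limits are taken in $N\cup\{\infty\}$. Thus a sequence with a finite limit is eventually constant, and a sequence with limit $\infty$ eventually stays above each natural number.

### 2.2 Language Learning Machines and Texts

SEQ is the set of finite sequences over $N\cup\{\#\}$, where $\#$ marks a pause. We write $|\sigma|$ for the length of $\sigma$, $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$, and $\diamond$ for concatenation. The *content* of a finite or infinite sequence is the set of numbers occurring in it.

A *text* for $L$ is an infinite sequence $T=T(0),T(1),\ldots$ over $N\cup\{\#\}$ with content $L$. Its initial segment of length $n$ is $T[n]$. A *learning machine* is a total computable function $\mathbf M:\mathrm{SEQ}\to N$.

### 2.3 Language Identification Criteria

**Definition 1** [OW82, Cas99] $\mathbf M$ $\mathbf{TxtFex}_b$-*identifies* $L$ if for every text $T$ for $L$ there is a set $P$ of at most $b$ grammars for $L$ such that $\mathbf M(T[n])\in P$ for all but finitely many $n$. The class of languages so identified is $\mathbf{TxtFex}_b(\mathbf M)$.

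The case $b=1$ is **TxtEx**-identification.

## 3 Prudence and Language Learning

**Definition 2** [OSW82, JS95] $\mathbf M$ is $\mathbf{TxtFex}_b$-*prudent* if $\{W_{\mathbf M(\sigma)}:\sigma\in\mathrm{SEQ}\}=\mathbf{TxtFex}_b(\mathbf M)$.

The inclusion $\supseteq$ holds for every machine, so only $\subseteq$ needs to be checked.

Fix $\mathbf M$ and $b$. Let $(\sigma_0,P_0),(\sigma_1,P_1),\ldots$ be an effective list of all pairs $(\sigma,P)$ in which $\sigma\in\mathrm{SEQ}$ and $P$ is a nonempty set of at most $b$ numbers.

**Definition 3** (Based on [Ful90, JS95]) Let $L\subseteq N$ and $t\in N\cup\{\infty\}$. A pair $(\sigma,P)$ is *$t$-stable on $L$* if

(a) $\mathrm{content}(\sigma)\subseteq L$, and

(b) $\mathbf M(\tau)\in P$ for every $\tau\in\mathrm{SEQ}$ with $\tau\supseteq\sigma$, $\mathrm{content}(\tau)\subseteq L$, and $|\tau|\le t$.

Put
$$r_t(L)=\min\{i:(\sigma_i,P_i)\text{ is $t$-stable on }L\}.$$
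We say *stable* for $\infty$-stable and write $r(L)$ for $r_\infty(L)$.

Condition (b) becomes stronger as $t$ grows, so $r_t(L)$ is nondecreasing in $t$. For finite $S$ and finite $t$, the value $r_t(S)$ is finite and computable from $S$ and $t$. Indeed, each test involves only finitely many $\tau$, and any pair whose sequence consists of $t+1$ pauses passes it vacuously.

**Lemma 1** (Based on [BB75, Cas99, JS95]) *If $L\in\mathbf{TxtFex}_b(\mathbf M)$, then $r(L)<\infty$ and $P_{r(L)}$ contains a grammar for $L$.*

*Proof.* Let $T$ be a text for $L$, and suppose that no listed pair is stable on $L$. Let $\tau_0$ be empty. Given $\tau_i$ with content in $L$, the pair $(\tau_i\diamond T(i),P_i)$ is not stable on $L$. So we can choose $\tau_{i+1}\supseteq\tau_i\diamond T(i)$ with content in $L$ and $\mathbf M(\tau_{i+1})\notin P_i$. Then $\bigcup_i\tau_i$ is a text for $L$. Every nonempty set of at most $b$ numbers equals $P_i$ for infinitely many $i$, so on this text $\mathbf M$ conjectures outside each such set infinitely often. This contradicts the hypothesis. Hence $r(L)<\infty$.

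On the text $\sigma_{r(L)}\diamond T$ for $L$, almost all conjectures of $\mathbf M$ lie in $P_{r(L)}$, and almost all are grammars for $L$. Some conjecture has both properties. ∎ (Lemma 1)

**Lemma 2** *If $S_0\subseteq S_1\subseteq\cdots$ have union $L$, then $\lim_t r_t(S_t)=r(L)$.*

*Proof.* A pair $(\sigma,P)$ that is stable on $L$ is $t$-stable on $S_t$ as soon as $\mathrm{content}(\sigma)\subseteq S_t$. A pair that is not stable on $L$ fails to be $t$-stable on $S_t$ for all large $t$: a failure of (a) for $L$ is a failure for every $S_t$, and a sequence $\tau$ refuting (b) for $L$ does so for $S_t$ once $\mathrm{content}(\tau)\subseteq S_t$ and $|\tau|\le t$. So on any finite part of the list, the two tests eventually agree. ∎ (Lemma 2)

We can now prove the theorem of [JS95], with effectiveness added.

**Theorem 1** *Let $b\in N^+\cup\{*\}$. For every learning machine $\mathbf M$ there is a $\mathbf{TxtFex}_b$-prudent machine $\mathbf M'$ with $\mathbf{TxtFex}_b(\mathbf M)\subseteq\mathbf{TxtFex}_b(\mathbf M')$. A program for $\mathbf M'$ can be computed from $b$ and a program for $\mathbf M$.*

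*Proof of Theorem 1.* A *label* of *level* $i$ is a pair $e=(i,j)$ with $j\in P_i$. Each level has at least one and at most $b$ labels. Order the labels lexicographically, so that each has finitely many predecessors. For a label $e=(i,j)$, define
$$H_e=\bigcup\{W_{j,t}: t\in N\ \wedge\ r_t(W_{j,t})=i\}.$$
Let $H_{e,n}$ be the same union restricted to $t\le n$. This finite set is computable from $e$ and $n$, so the s-m-n theorem gives a computable $h$ with $W_{h(e)}=H_e$.

**Claim 1** *Let $e=(i,j)$ be a label.*

(a) *If $r(W_j)=i$, then $H_e=W_j$.*

(b) *If $H_e$ is infinite, then $r(H_e)=i$.*

(c) *If $H_e$ is finite and nonempty, then $r_n(H_e)\ge i$ for all large $n$.*

*Proof.* Let $A=\{t\in N:r_t(W_{j,t})=i\}$.

(a) By Lemma 2, $A$ contains all large $t$.

(b) Here $A$ is infinite. Hence $H_e=W_j$, and $r(W_j)=i$ by Lemma 2.

(c) The sets $W_{j,t}$ form a chain, so $H_e=W_{j,t}$ for some $t\in A$. Then $r_n(H_e)\ge r_t(H_e)=i$ for all $n\ge t$. ∎ (Claim 1)

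The new machine is as follows.

> **Begin** $\mathbf M'(T[n])$
>
> (1) Let $S_n=\mathrm{content}(T[n])$. If $S_n=\emptyset$, output a fixed grammar for $\emptyset$.
>
> (2) Otherwise, call a label *eligible* if its level is at most $r_n(S_n)$. Output $h(e)$, where $e$ is the first eligible label whose *score* $\min(H_{e,n}\mathbin{\triangle}S_n)$ is greatest among the eligible labels.
>
> **End** $\mathbf M'(T[n])$

The eligible labels form a finite nonempty set that can be computed from $T[n]$, as can their scores, including the score $\infty$. So $\mathbf M'$ is a learning machine. It identifies $\emptyset$ by step (1).

**Claim 2** *$\mathbf M'$ $\mathbf{TxtFex}_b$-identifies every nonempty language of the form $H_e$.*

*Proof.* Let $L$ be such a language and $T$ a text for $L$. Step (2) applies for all large $n$. Call a label $e$ *correct* if $H_e=L$. Since $H_{e,n}$ increases to $H_e$ and $S_n$ increases to $L$, the score of any label $e$ has limit $\min(H_e\mathbin{\triangle}L)$. This limit is $\infty$ exactly when $e$ is correct.

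*Case 1: $L$ is infinite.* By Claim 1(b), $r(L)$ is finite and every correct label has level $r(L)$. So there are at most $b$ correct labels. By Lemma 2, for all large $n$ the eligible labels are exactly those of level at most $r(L)$. This fixed finite set contains a correct label, whose score eventually stays above the scores of all its incorrect members. From then on $\mathbf M'$ outputs $h(e)$ only for correct $e$.

*Case 2: $L$ is finite.* Let $e$ be the first correct label. For all large $n$ we have $S_n=L=H_{e,n}$, so $e$ has score $\infty$ and, by Claim 1(c), is eligible. The finitely many labels before $e$ are incorrect, so eventually they all have finite scores. Hence $\mathbf M'$ converges to $h(e)$. ∎ (Claim 2)

Every conjecture of $\mathbf M'$ is a grammar for $\emptyset$ or for some $H_e$, and $\mathbf M'$ identifies all these languages. Thus $\mathbf M'$ is $\mathbf{TxtFex}_b$-prudent.

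If $L\in\mathbf{TxtFex}_b(\mathbf M)$, then Lemma 1 gives a label $e=(r(L),j)$ with $W_j=L$. By Claim 1(a), $H_e=L$, so $L\in\mathbf{TxtFex}_b(\mathbf M')$.

Finally, the procedures given for $r_t(S)$, $H_{e,n}$, $h$, and $\mathbf M'$ are uniform in $b$ and a program for $\mathbf M$. The s-m-n theorem therefore yields a program for $\mathbf M'$ effectively. ∎ (Theorem 1)

## 4 Conclusion

After two elementary lemmas on stable pairs, the prudence theorem needs one formula for the conjectures and one rule for choosing among them. The following parts of the proof in [JS95] are no longer needed:

- the case distinction on whether $\mathbf M$ identifies $N$, with its intermediate machine and reserve of languages;
- the extra finite set carried by each conjecture to certify that its stabilizing pair is the least one;
- the predicates "plausible" and "impossible," and the four-case enumeration that repairs conjectures;
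- the verification that every conjectured language again has a least stabilizing pair containing a grammar for it.

Claim 1(c) and Case 2 of Claim 2 make these omissions possible. A finite conjectured language need not have a stable pair at all, since the monotonicity of $r_t$ already keeps its label eligible.

Removing the case distinction also shows that the theorem has a constructive proof for every $b$, which answers the question about constructivity raised in [JS95]. We claim no priority for constructivity when $b=1$: according to [JS95], Kurtz and Royer [KR88] reported a constructive version of Fulk's proof, which we have not seen.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[Cas99] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999. Preliminary version in *Proceedings of the Workshop on Computational Learning Theory*, 1988.

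[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. *Lecture Notes in Computer Science*, 140:107–115, 1982.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JS95] S. Jain and A. Sharma. Prudence in vacillatory language identification. *Mathematical Systems Theory*, 28:267–279, 1995. doi:10.1007/BF01303059.

[JSY09] S. Jain, F. Stephan, and N. Ye. Prescribed learning of r.e. classes. *Theoretical Computer Science*, 410:1796–1806, 2009. Also Technical Report TR10/07, School of Computing, National University of Singapore, 2007.

[KR88] S. A. Kurtz and J. S. Royer. Prudence in language learning. In *Proceedings of the Workshop on Computational Learning Theory*, pages 143–156. Morgan Kaufmann, 1988.

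[OSW82] D. Osherson, M. Stob, and S. Weinstein. Learning strategies. *Information and Control*, 53:32–51, 1982.

[OW82] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.
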